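\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\SC}{\mathrm{sc}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Compatibility of Weighted PROPX and Approximate Pareto Optimality for Indivisible Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted proportionality up to any item (PROPX) can always be satisfied for indivisible chores with additive costs. Aziz and Li (2026) recently gave an instance in which every agent would be strictly better off if this requirement were dropped. We ask how large such a unanimous gain can be, and prove that it is bounded by an absolute constant $C$. For any number of agents, any positive shares and any nonnegative additive costs, one can compute in polynomial time an \emph{exactly} weighted PROPX allocation that no allocation, even a fractional one, Pareto dominates by the factor $C$. Our constant is very large. Under strictly positive costs, we obtain small constants in two settings. For two agents, the optimal factor is $\sqrt2$ against integral allocations and $2$ against fractional ones. For any number of agents with equal shares, the factor $2$ suffices against integral allocations. The general bound contrasts with the price of fairness of weighted PROPX, which is unbounded.
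\end{abstract}

\section{Introduction}

When chores are divided among agents with different obligations, weighted proportionality asks that an agent with share $s_i$ bear at most an $s_i$ fraction of her cost for all the chores. This may be impossible if the chores are indivisible. Weighted proportionality up to any item (PROPX) asks only that the bound hold once an arbitrary chore is deleted from the agent's bundle. For additive costs, such allocations always exist~\cite{Moulin19,LLW22}.

They need not be efficient. Aziz et al.~\cite{ALMWZ24} showed that PROPX can conflict with Pareto optimality (PO) if zero costs are allowed, and with fractional Pareto optimality (fPO) even if they are not. Aziz and Li~\cite{AL26} then showed that weighted PROPX can conflict with PO under strictly positive costs, for every number $n\geq2$ of agents.

The two constructions of Aziz and Li differ in an interesting way. In the Pareto improvement they exhibit for $n\geq3$, some agent is indifferent. In their two-agent instance, the only weighted PROPX allocation has cost vector $(12,13)$, while another allocation has cost vector $(11,12)$. Here the fairness requirement harms \emph{every} agent it is meant to protect, although by less than ten percent. This suggests a quantitative question:

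\begin{quote}
\textit{By how large a factor can weighted PROPX force all agents to overpay at once?}
\end{quote}

Informally, an allocation is $\beta$-PO if no other allocation divides every agent's cost by $\beta$, and $\beta$-fPO if no fractional allocation does. We ask whether weighted PROPX is compatible with these notions for some $\beta$ that does not depend on the instance.

The main obstacle is that an agent who takes a chore larger than her share must give up all her other chores, however cheap she finds them. Those chores may be large for the next agent, who must then give up her own, and so on. Repairing an efficient allocation can thus start a long and expensive cascade. Since we keep fairness exact, there is no slack in the shares with which to stop it.

\subsection{Main Results}

Our main result is that the factor is bounded (Theorem~\ref{thm:main}). There is an absolute constant $C$ such that, for any positive shares and nonnegative additive costs, a weighted PROPX and $C$-fPO allocation can be computed in polynomial time. To our knowledge, no bound independent of the number of agents was known, even for equal shares and integral improvements. The constant produced by our proof is very large, and we have not tried to optimize it.

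Under strictly positive costs, we answer the question exactly for two agents (Theorem~\ref{thm:two}). The optimal factor is $\sqrt2$ for PO and $2$ for fPO. The worst case for PO is the four-chore construction of Aziz and Li with different numbers. For strictly positive costs, equal shares and any number of agents, we show that a PROPX and $2$-PO allocation exists (Theorem~\ref{thm:equal}).

\subsection{Other Related Work}

\paragraph{Weighted Fairness}
Li, Li and Wu~\cite{LLW22} compute weighted PROPX allocations by their bid-and-take algorithm, which we use as a subroutine. They also determine the price of fairness, which compares sums of normalized costs. It is $\Theta(n)$ for equal shares and unbounded for arbitrary shares. By Lemma~\ref{lem:weights} below, the first bound gives PROPX with $O(n)$-fPO for equal shares. Our proof shows that the price becomes constant, for all shares, if the weights in the sum may depend on the instance.

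\paragraph{Fairness vs. Efficiency}
For chores, exact fPO is compatible with weighted proportionality up to one item~\cite{AMS20} and with weighted envy-freeness up to one item (EF1)~\cite{Mahara26}. Envy-freeness up to any item can conflict with PO for positive chore costs~\cite{HT26} and for positively valued goods~\cite{MRT26}. Multiplicative relaxations of Pareto optimality appear, for example, in~\cite{BKV18,GTV25}. The closest positive result is due to Shah~\cite{Shah26}, who builds on the earning-restricted equilibria of Garg, Murhekar and Qin~\cite{GMQ25}. For equal shares, he computes chore allocations that are $3$-EF1 and $2$-fPO, or $2$-EF1 and $3$-PO. These guarantees let an agent disregard her most costly chore, so they do not imply PROPX.

\section{Model and Solution Concepts}

Let $N$ be a set of $n$ agents and $M$ a finite set of chores. Agent $i$ has a nonnegative additive cost function $c_i$ and a share $s_i>0$. We write $s(W)=\sum_{i\in W}s_i$ and assume $s(N)=1$. If $c_i(M)=0$ for some $i$, giving her everything is fair and efficient. We may therefore normalize so that $c_i(M)=1$ for all $i$. Some auxiliary instances will satisfy only $c_i(M)\leq1$. Running times refer to rational input in binary.

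A \emph{partial allocation} $\bX=(X_i)_{i\in N}$ consists of disjoint subsets of $M$, and it is an \emph{allocation} if they cover $M$. Its social cost is $\SC(\bX)=\sum_ic_i(X_i)$. A \emph{fractional allocation} may split chores, with costs extended linearly.

\begin{definition}[Weighted PROPX]
A bundle $S$ is \emph{acceptable} to agent $i$ if $c_i(S\setminus\{e\})\leq s_i$ for every $e\in S$. A partial allocation is acceptable if every bundle is acceptable to its holder. For normalized costs, an acceptable allocation is called \emph{weighted PROPX}, or PROPX if all shares are equal.
\end{definition}

The condition also applies when $c_i(e)=0$. We use the following observations freely. Singletons, bundles of cost at most $s_i$, and subsets of acceptable bundles are acceptable. An acceptable bundle with at least two chores costs at most $2s_i$. If $c_i(S)>s_i$, then an inclusion-minimal subset of $S$ with cost above $s_i$ is acceptable; we call it a \emph{trimming} of $S$.

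\begin{definition}[$\beta$-PO and $\beta$-fPO]
Let $\beta\geq1$. We say that $\bY$ \emph{$\beta$-dominates} $\bX$ if $\beta c_i(Y_i)\leq c_i(X_i)$ for all $i$, with strict inequality for some $i$. An allocation is \emph{$\beta$-PO} if no allocation $\beta$-dominates it, and \emph{$\beta$-fPO} if no fractional allocation does.
\end{definition}

This is the chore analogue of the definition in~\cite{BKV18}, and $\beta=1$ gives PO and fPO. Since domination needs only one strict inequality, an allocation does not become $\beta$-PO merely by leaving an agent idle. If some allocation is \emph{weighted proportional}, meaning that $c_i(X_i)\leq s_i$ for all $i$, then repeated Pareto improvements turn it into a weighted PROPX and PO allocation.

\begin{lemma}\label{lem:weights}
If $\sum_i\lambda_ic_i(X_i)\leq\beta\sum_{e\in M}\min_i\lambda_ic_i(e)$ for some positive weights $\lambda_i$, then the allocation $\bX$ is $\beta$-fPO.
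\end{lemma}

\begin{proof}
If a fractional $\bY$ $\beta$-dominates $\bX$, then $\beta\sum_e\min_i\lambda_ic_i(e)\leq\beta\sum_i\lambda_ic_i(Y_i)<\sum_i\lambda_ic_i(X_i)$.
\end{proof}

The next lemma is the bid-and-take guarantee of~\cite{LLW22}, in the form that we need.

\begin{lemma}\label{lem:bid}
Let $\emptyset\neq W\subseteq N$ and $S\subseteq M$, and suppose that $c_j(S)\leq t\leq s(W)$ for all $j\in W$. Then an acceptable allocation of $S$ to $W$ with social cost at most $t$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Assign each chore of $S$ to an agent of $W$ who finds it cheapest. If nobody exceeds her share, we are done. Otherwise $|W|\geq2$. Let $i$ exceed her share, and give her a trimming $D$ of her bundle. Every other $j\in W$ has $c_j(S\setminus D)\leq t-c_i(D)\leq s(W\setminus\{i\})$. Recurse on $W\setminus\{i\}$ and $S\setminus D$ with the bound $t-c_i(D)$.
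\end{proof}

Finally, some agents may leave with a set of chores whenever the remaining agents consider that set costly enough on average.

\begin{lemma}\label{lem:remove}
Suppose $c_j(M)\leq1$ for all $j$. Let $\emptyset\neq W\subseteq N$ and $D\subseteq M$ satisfy $\sum_{j\in W}s_jc_j(D)\geq s(N\setminus W)$. Then one can compute numbers $a_j\in[1,2]$ such that $\sum_{j\in W}a_js_j=1$ and $a_jc_j(M\setminus D)\leq1$ for all $j\in W$. In particular, an acceptable allocation of $M\setminus D$ to $W$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $a_j=1+tc_j(D)$. By hypothesis, some $t\in[0,1]$ gives $\sum_{j\in W}a_js_j=1$. Moreover, $a_jc_j(M\setminus D)\leq(1+c_j(D))(1-c_j(D))\leq1$. Multiplying both $c_j$ and $s_j$ by $a_j$ does not change which bundles are acceptable, so Lemma~\ref{lem:bid} gives the last claim.
\end{proof}

\section{Weighted PROPX and approximate Pareto optimality}

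\subsection{Two agents}

\begin{theorem}\label{thm:two}
For two agents with strictly positive additive costs and arbitrary positive shares, there is a weighted PROPX allocation that is $2$-fPO, and there is one that is $\sqrt2$-PO. Neither constant can be reduced.
\end{theorem}

\begin{proof}
Let $F=\{e:c_1(e)\leq c_2(e)\}$. The allocation $(F,M\setminus F)$ is fPO, so we are done if it is weighted proportional. Otherwise, after possibly renaming the agents and redefining $F$, we have $c_1(F)>s$, where $s=s_1$.

Order the chores by nondecreasing $c_1(e)/c_2(e)$. Let $S$ be the longest prefix with $c_1(S)\leq s$, and let $g$ be the next chore. Then $g\in F$, so $\lambda=c_2(g)/c_1(g)\geq1$. The allocation $(S,M\setminus S)$ minimizes the cost sum with weights $(\lambda,1)$. The minimum is $1-w$, where
\[
w=c_2(S)-\lambda c_1(S)\geq0.
\]
If $c_2(S)\geq s$, this allocation is weighted proportional and fPO. Assume therefore that $c_2(S)<s$.

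Let $X_1$ be a trimming of $S\cup\{g\}$ for agent~$1$, and let $X_2=M\setminus X_1$. Then $g\in X_1$ and $c_2(X_1)\geq\lambda c_1(X_1)>s$. Hence $c_2(X_2)<s_2$, and $\bX$ is weighted PROPX. Also $\lambda c_1(X_1)+c_2(X_2)\leq1$, so $\bX$ is $\frac1{1-w}$-fPO by Lemma~\ref{lem:weights}. We have
\begin{equation}\label{eq:two}
w+c_1(S)\leq c_2(S)<s
\qquad\text{and}\qquad
w+c_1(X_1)\leq c_2(S\cup\{g\})\leq1.
\end{equation}
Thus $w<\min\{s,1-s\}\leq1/2$, and $\bX$ is $2$-fPO.

If $\bX$ is $\sqrt2$-PO, the second claim follows too. Suppose instead that an allocation $\bY$ $\sqrt2$-dominates $\bX$. Then $w>\tau$, where $\tau=1-1/\sqrt2$. Since $c_2(Y_2)<s_2$, it suffices to show that $c_1(Y_1)\leq s$, for then a weighted proportional and PO allocation exists.

Assume that $c_1(Y_1)>s$. Then $c_1(X_1)>\sqrt2s$, and~\eqref{eq:two} gives $\tau+\sqrt2s<1$, that is, $s<1/2$. If $X_1$ contains a chore of $S$, acceptability gives $c_1(X_1)\leq s+c_1(S)$, so $c_1(S)>(\sqrt2-1)s$. Then~\eqref{eq:two} gives $\tau+(\sqrt2-1)s<s$, that is, $s>1/2$, which is impossible. Hence $X_1=\{g\}$, and so $g\in Y_2$. It follows that $\sqrt2c_2(g)\leq1-c_2(g)$, that is, $c_2(g)\leq\sqrt2-1$. This contradicts
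\[
c_2(g)\geq c_1(g)>\sqrt2s>\sqrt2\tau=\sqrt2-1.
\]

To see that $\sqrt2$ is optimal, we change the numbers in the two-agent instance of~\cite{AL26}. For small $\eps>0$, take the following costs before normalization.
\[
\begin{array}{c|cccc}
\text{Agent}&a&b&c&d\\ \hline
1&\sqrt2&\eps&1&1\\
2&\sqrt2+6\eps&1-3\eps&\eps&1-3\eps
\end{array}
\]
Both rows sum to $t=2+\sqrt2+\eps$. Let $s_1=(1-\eps)/t$. Only $b$ costs agent~$1$ at most $1-\eps$, so she can accept at most one chore. Agent~$2$ accepts $X_2$ exactly when $c_2(X_1)+\min_{e\in X_2}c_2(e)\geq1-\eps$. The left side is at most $1-2\eps$ if $X_1$ is $\emptyset$, $\{b\}$, $\{c\}$ or $\{d\}$. So weighted PROPX forces $X_1=\{a\}$, with cost vector $(\sqrt2,2-5\eps)$. The allocation $(\{b,d\},\{a,c\})$ has cost vector $(1+\eps,\sqrt2+7\eps)$. Both ratios tend to $\sqrt2$ as $\eps\to0$.

To see that $2$ is optimal, take equal shares and the following costs, modeled on an example for goods of Plaut and Roughgarden~\cite{PR20}.
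\[
\begin{array}{c|ccc}
\text{Agent}&a&b&c\\ \hline
1&1/2+\eps&\eps&1/2-2\eps\\
2&1/2+\eps&1/2-2\eps&\eps
\end{array}
\]
In a PROPX allocation, the holder of $a$ has no other chore, so each agent pays at least $1/2-\eps$. If we split $a$ equally, give $b$ to agent~$1$ and give $c$ to agent~$2$, each pays $1/4+3\eps/2$.
\end{proof}

\subsection{More than two agents}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For any number of agents with positive shares and nonnegative additive costs, a weighted PROPX and $C$-fPO allocation exists and can be computed in polynomial time.
\end{theorem}

Throughout this subsection, $O(\cdot)$ hides only absolute constants. Define the \emph{mass} of a set $S$ of chores as
\[
\mu(S)=\sum_{j\in N}s_jc_j(S).
\]
By Markov's inequality, the agents with $c_j(e)>\theta\mu(e)$ have total share at most $1/\theta$, for every $\theta>0$.

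The proof has two parts. An auction first chooses weights and an acceptable partial allocation, so that both its weighted cost and the mass left over are comparable to the weighted optimum. We then complete the allocation, at a cost comparable to the sum of these two quantities.

\paragraph{Choosing the weights}
We use an ascending auction in the style of Bertsekas~\cite{Bertsekas88}. An agent may give up a chore only if she retains four times her share in mass. As a result, the agents whose weights are raised have small total share.

\begin{lemma}\label{lem:auction}
One can compute in polynomial time weights $\lambda_i\geq1$ and an acceptable partial allocation $\bK$ with the following properties, where $R$ is the set of unallocated chores and $P=\sum_{e\in M}\min_i\lambda_ic_i(e)$:
\begin{enumerate}
\item[(a)] $\sum_i\lambda_ic_i(K_i)\leq2P$;
\item[(b)] $\mu(R)\leq8P$;
\item[(c)] if $\lambda_i>16$, then $\mu(K_i)\geq4s_i$.
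\end{enumerate}
\end{lemma}

\begin{proof}
We maintain weights $\lambda_i$, prices $p(e)=\min_i\lambda_ic_i(e)$, and an allocation $(A_i)_{i\in N}$. Initially all weights are $1$, and each chore is held by an agent attaining its price. Call agent $i$ \emph{crowded} if
\[
c_i(A_i)>s_i\qquad\text{and}\qquad\mu(A_i\setminus\{e\})\geq4s_i\ \text{ for every }e\in A_i.
\]
While some agent $i$ is crowded, do the following. If she holds a chore $e$ with $\lambda_ic_i(e)>p(e)$, move it to an agent attaining its price. Otherwise, double $\lambda_i$.

Prices never decrease, and a weight is doubled only when its agent attains the price of all her chores. Hence $\lambda_ic_i(e)\leq2p(e)$ always holds for $e\in A_i$. An agent loses a chore only when crowded, so every agent with $\lambda_i>1$ has $\mu(A_i)\geq4s_i$. Since $\mu(M)=1$, the agents of weight $1$ have total share at least $3/4$. Consequently $p(M)\leq1$, and $\mu(e)\geq\frac34p(e)$ for every $e$.

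Just before $\lambda_i$ is doubled, $\lambda_is_i<\lambda_ic_i(A_i)=p(A_i)\leq1$. So it is doubled at most $1+\log_2(1/s_i)$ times. While the weights stay fixed, each chore moves at most once. The process therefore ends in polynomial time.

If $c_i(A_i)\leq s_i$ at the end, let $K_i=A_i$. Let $I$ be the set of all other agents. As $i\in I$ is not crowded, some $g_i\in A_i$ has $\mu(A_i\setminus\{g_i\})<4s_i$; let $K_i=\{g_i\}$. Then $\bK$ is acceptable and satisfies~(a). For~(b),
\[
\mu(R)\leq4s(I)\leq4\sum_{i\in I}c_i(A_i)\leq8P.
\]
For~(c), note that $\lambda_i>16$ implies $\lambda_i\geq32$. If $i\notin I$, then $\mu(K_i)=\mu(A_i)\geq4s_i$. If $i\in I$, then $\mu(A_i)\geq\frac34p(A_i)\geq\frac38\lambda_ic_i(A_i)>12s_i$, so $\mu(K_i)>8s_i$.
\end{proof}

\paragraph{Completing a partial allocation}
The following proposition is the core of the proof. It shows that the cascade described in the introduction can be avoided.

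\begin{proposition}\label{prop:complete}
Suppose $s(N)=1$ and $c_j(M)\leq1$ for all $j$. Let $\bK$ be an acceptable partial allocation with $\mu(K_j)\leq16s_j$ for all $j$. Let $R$ be its set of unallocated chores, and let $\Delta=\SC(\bK)+\mu(R)$. Then an acceptable allocation of $M$ with social cost $O(\Delta)$ can be computed in polynomial time.
\end{proposition}

The new allocation need not extend $\bK$. We work under the hypotheses of the proposition until it is proved.

Say that a chore $e$ \emph{fits} agent $j$ if $c_j(e)\leq0.99s_j$. Call $e$ \emph{bulky} if the agents whom it fits have total share less than $0.01$. Let $B$ be the set of bulky chores and $b=|B|$. The other chores will be inserted greedily at the end. For bulky chores, we use two inequalities. If $G\subseteq N$ has $s(G)\geq0.01$, then
\begin{align}
|G|&\geq0.99\,(s(G)-0.01)\,b,\label{eq:count}\\
\sum_{j\in G}s_jc_j(e)&\geq0.99\,(s(G)-0.01)^2/|G|\qquad\text{for every }e\in B.\label{eq:mass}
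\end{align}
Indeed, for $e\in B$, let $G_e$ consist of the agents of $G$ whom $e$ does not fit, so that $s(G_e)\geq s(G)-0.01$. Then $\sum_{j\in G}c_j(e)\geq0.99s(G_e)$. Summing over $B$ and using $c_j(B)\leq1$ gives~\eqref{eq:count}. The left side of~\eqref{eq:mass} is at least $0.99\sum_{j\in G_e}s_j^2$, so~\eqref{eq:mass} follows from the Cauchy--Schwarz inequality.

Given a partial allocation $\bH$ of $B\neq\emptyset$, call agent $v$ \emph{open} if $H_v=\emptyset$ or $c_v(H_v)\leq s_v-1.2/b$. An open agent may find every unallocated chore very expensive. We show that one intermediary is enough to get around this.

\begin{lemma}\label{lem:insert}
Let $\bH$ be an acceptable partial allocation of $B$ with an open agent, and let $e\in B$ be unallocated. Then one can compute an acceptable partial allocation of the same chores together with $e$, whose social cost is at most $\SC(\bH)+102\mu(e)$. One bundle grows by one chore, and all other bundles keep their sizes.
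\end{lemma}

\begin{proof}
Let $G=\{j:c_j(e)\leq100\mu(e)\}$, so that $s(G)\geq0.99$. If some agent of $G$ has an empty bundle, give her $e$. Otherwise $|G|\leq b$. Then~\eqref{eq:count} gives $|G|\geq0.97b$, and~\eqref{eq:mass} gives $\mu(e)\geq0.95/b$. Let $Q$ be the set of agents of $G$ who hold exactly one chore. The others in $G$ hold at least two, so $|Q|\geq2|G|-b\geq0.94b$.

Let $v$ be open. Consider $e$ together with the chores held by $Q\setminus\{v\}$. There are at least $|Q|$ of these chores, so one of them, say $f$, has
\[
c_v(f)\leq1/|Q|\leq1.2/b\leq2\mu(e).
\]
Give $f$ to $v$. Her bundle is then a singleton or costs at most $s_v$. If $f\neq e$, give $e$ to the former holder of $f$, who then has a singleton of cost at most $100\mu(e)$.
\end{proof}

It may happen that no agent is open. We then free enough agents by borrowing a few bundles from an arbitrary acceptable allocation, which need not be efficient.

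\begin{lemma}\label{lem:bulky}
An acceptable allocation of $B$ with social cost $O(\Delta)$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Start from the bundles $K_j\cap B$ and apply Lemma~\ref{lem:insert} as long as possible. The result $\bH$ has $\SC(\bH)\leq102\Delta$. If it covers $B$, we are done. Otherwise no agent is open. Then every agent holds a chore, so $n\leq b$. With $G=N$, inequalities~\eqref{eq:count} and~\eqref{eq:mass} give
\[
n\geq0.98b\qquad\text{and}\qquad\mu(e)\geq0.97/b\ \text{ for every }e\in B.
\]

\emph{Step 1: agents with large shares.}
Let $V=\{j:s_j>1.5/b\}$. An agent $j\in V$ is not open, so $c_j(H_j)>s_j/5$. Hence $s(V)\leq5\,\SC(\bH)=O(\Delta)$. Let $E$ be the set of bulky chores in $R\cup\bigcup_{j\in V}K_j$. Then
\begin{equation}\label{eq:E}
0.97\,|E|/b\leq\mu(E)\leq\Delta+16s(V)=O(\Delta).
\end{equation}
A chore of $B\setminus E$ lies in some $K_j$ with $j\notin V$, so its mass is at most $24/b$. The number of bulky chores that are unallocated or held by $V$ was initially $|E|$, and Lemma~\ref{lem:insert} never increases it. It is therefore at most $|E|$ in $\bH$.

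\emph{Step 2: other agents with several chores.}
Let $U=\{j\notin V:|H_j|\geq2\}$, $W=N\setminus U$ and $D=\bigcup_{j\in U}H_j$. We have $|U|\leq b-n\leq0.02b$, and so $s(U)\leq1.5|U|/b\leq0.03$. Applying~\eqref{eq:mass} with $G=W$ to each chore of $D$ gives
\[
\sum_{j\in W}s_jc_j(D)\geq\frac{0.9\,|D|}{b}\geq\frac{1.8\,|U|}{b}\geq s(U).
\]
By Lemma~\ref{lem:remove}, we can compute an acceptable allocation of $M\setminus D$ to $W$. Let $\bZ$ be its restriction to $B'=B\setminus D$.

\emph{Step 3: borrowing bundles.}
Let $d=|B'|-|W|$. In $\bH$, every agent of $W$ holds a chore of $B'$ and some chore of $B'$ is unallocated, so $d\geq1$. Every agent of $W\setminus V$ holds exactly one chore, so Step~1 gives $d\leq|E|$. Since $\sum_{j\in W}(|Z_j|-1)=d$, we can choose $J\subseteq W$ and sets $Z'_j\subseteq Z_j$ for $j\in J$ such that
\[
|Z'_j|\geq2\ \text{ for all }j\in J\qquad\text{and}\qquad\sum_{j\in J}(|Z'_j|-1)=d.
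\]
In particular, $|J|\leq d$. Each $Z'_j$ is acceptable and has at least two chores. Thus, by~\eqref{eq:E},
\[
\sum_{j\in J}c_j(Z'_j)\leq2s(J)\leq2s(V)+3d/b=O(\Delta).
\]

Define $\bH'$ as follows. Agents of $U$ keep their bundles, each $j\in J$ receives $Z'_j$, and agents of $V\setminus J$ receive nothing. Every remaining agent keeps her single chore, unless it belongs to some $Z'_j$, in which case she receives nothing. Then $\bH'$ is an acceptable partial allocation with social cost $O(\Delta)$. A bulky chore that it leaves unallocated was, in $\bH$, unallocated or held by $V\cup J$. There are at most $|E|+|J|\leq2|E|$ such chores. By Step~1, their total mass is at most $\mu(E)+48|E|/b=O(\Delta)$.

\emph{Step 4: finishing.}
The sets $Z'_j$ leave exactly $|B'|-d-|J|=|W\setminus J|$ chores of $B'$ uncovered. In $\bH'$, each agent of $W\setminus J$ holds either one of these chores or nothing. Hence $\bH'$ has as many empty bundles as unallocated bulky chores. Each application of Lemma~\ref{lem:insert} allocates one more chore and fills at most one empty bundle. So an open agent is available until $B$ is covered, and these applications add $O(\Delta)$ to the social cost.
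\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:complete}]
Let $\bH$ be the allocation of $B$ from Lemma~\ref{lem:bulky}. Let $Y_j=H_j\cup(K_j\setminus B)$ if this set costs agent $j$ at most $s_j$, and let $Y_j=H_j$ otherwise. In the second case,
\[
\mu(K_j)\leq16s_j<16\bigl(c_j(H_j)+c_j(K_j)\bigr).
\]
Thus $\bY$ is acceptable, and both its social cost and its unallocated mass are $O(\Delta)$. No unallocated chore is bulky.

While some chore $e$ is unallocated and $\SC(\bY)\leq1/40000$, proceed as follows. The agents whom $e$ fits have total share at least $1/100$. Those with $c_j(Y_j)>0.01s_j$ have total share at most $1/400$, and those with $c_j(e)>200\mu(e)$ have total share at most $1/200$. So $e$ fits an agent $j$ who belongs to neither group. Give $e$ to her. Her cost remains at most $s_j$, and the social cost grows by at most $200\mu(e)$.

Throughout this process, $\SC(\bY)=O(\Delta)$. If it allocates every chore, return $\bY$. Otherwise $1/40000<\SC(\bY)=O(\Delta)$, so $\Delta$ is bounded below by a positive absolute constant. In that case, return the allocation from Lemma~\ref{lem:bid}, whose social cost is at most $1=O(\Delta)$.
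\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the weights, $\bK$, $R$ and $P$ from Lemma~\ref{lem:auction}. Let
\[
T=\{i:\mu(K_i)\geq4s_i\},\qquad W=N\setminus T,\qquad D=\bigcup_{i\in T}K_i.
\]
Then $s(T)\leq1/4$, so $W\neq\emptyset$. By~(c), every $j\in W$ has $\lambda_j\leq16$. Moreover,
\[
\sum_{j\in W}s_jc_j(D)\geq\mu(D)-s(T)\geq3s(T).
\]
Take the multipliers $a_j\in[1,2]$ from Lemma~\ref{lem:remove}, and consider the instance with agents $W$, chores $M\setminus D$, costs $a_jc_j$ and shares $a_js_j$. Its mass function $\mu'$ satisfies $\mu'\leq4\mu$. In particular, $\mu'(K_j)\leq16s_j\leq16a_js_j$ for $j\in W$. So Proposition~\ref{prop:complete} applies to $(K_j)_{j\in W}$ in this instance, and~(a) and~(b) give $\Delta\leq2\cdot2P+4\cdot8P=36P$.

We obtain an acceptable allocation $(X_j)_{j\in W}$ of $M\setminus D$ with $\sum_{j\in W}a_jc_j(X_j)=O(P)$. Let $X_i=K_i$ for $i\in T$. The rescaling does not affect acceptability, so $\bX$ is weighted PROPX in the original instance. Finally,
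\[
\sum_{i\in N}\lambda_ic_i(X_i)\leq2P+16\sum_{j\in W}c_j(X_j)\leq CP
\]
for an absolute constant $C$. By Lemma~\ref{lem:weights}, $\bX$ is $C$-fPO. Every step takes polynomial time.
\end{proof}

\subsection{Equal shares}

For equal shares and integral improvements, a matching argument gives a small constant.

\begin{theorem}\label{thm:equal}
For any number of agents with equal shares and strictly positive additive costs, a PROPX and $2$-PO allocation exists.
\end{theorem}

\begin{proof}
Call a chore $e$ \emph{light} for agent $i$ if $c_i(e)\leq1/n$. For $S\subseteq M$, let $\Gamma(S)$ be the set of agents for whom some chore of $S$ is light. Choose a largest set $S$, possibly empty, with $|\Gamma(S)|\leq|S|\leq n-1$. Choose $T\supseteq\Gamma(S)$ with $|T|=|S|$, and let $N'=N\setminus T$ and $M'=M\setminus S$. Then $c_j(M')\leq|N'|/n$ for every $j\in N'$. Since $S$ is largest,
\begin{equation}\label{eq:hall}
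|\Gamma(D)\cap N'|\geq|D|\qquad\text{for every }D\subseteq M'\text{ with }|D|<|N'|;
\end{equation}
otherwise we could replace $S$ by $S\cup D$.

We first find an acceptable allocation of $M'$ to $N'$ in which every chore is light for its holder. For nonempty $W\subseteq N'$, let $q_W(e)=\min_{j\in W}c_j(e)$, extended additively. Call $W$ \emph{reachable} if the agents $i\in N'\setminus W$ can be given disjoint acceptable bundles $X_i\subseteq M'$, each consisting of chores light for $i$ and satisfying $q_W(X_i)>1/n$. The set $N'$ is reachable. Fix a smallest reachable set $W$, with such bundles.

Let $D=\{e\in M':q_W(e)>1/n\}$. Since $q_W(M')\leq|N'|/n$, we have $|D|<|N'|$. Consider the bipartite graph that joins each chore of $D$ to the agents of $N'$ for whom it is light. All these agents lie outside $W$. Match each agent who holds a chore of $D$ to one such chore. By~\eqref{eq:hall} and Hall's theorem, augmenting paths turn this into a matching that covers $D$ and keeps these agents matched. Replace the bundle of each matched agent by her matched chore. The new bundles still witness that $W$ is reachable, and they cover $D$.

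Give each remaining chore of $M'$ to an agent of $W$ who finds it cheapest. It lies outside $D$, so it is light for her. The agents of $W$ pay at most $q_W(M')-|N'\setminus W|/n\leq|W|/n$ in total. Suppose some $j\in W$ pays more than $1/n$. Then $|W|\geq2$, and since $q_{W\setminus\{j\}}\geq q_W$, a trimming of her bundle shows that $W\setminus\{j\}$ is reachable. This contradicts the choice of $W$. We thus have the desired allocation of $M'$, and each of its bundles costs at most $2/n$.

Extend it to a PROPX allocation $\bX$ by assigning $S$ to $T$ through a bijection of minimum total cost. If $\bX$ is $2$-PO, we are done. Otherwise, let $\bY$ $2$-dominate it, so that $c_j(Y_j)\leq1/n$ for all $j\in N'$. If $S=\emptyset$, then $\bY$ is proportional, and a PROPX and PO allocation exists.

If $S\neq\emptyset$, then $\bY$ gives every chore of $S$ to an agent of $T$. We use the rotation argument of~\cite[Proposition~3.1]{AL26}. Write $X_i=\{e_i\}$ for $i\in T$, and map $i$ to the agent who holds $e_i$ in $\bY$. This map has a cycle, and each arc $i\to j$ on it satisfies $c_j(e_i)\leq c_j(Y_j)\leq c_j(e_j)/2<c_j(e_j)$. Passing the chores along the cycle gives a cheaper bijection, a contradiction.
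\end{proof}

\section{Conclusion}

Weighted PROPX can make every agent worse off, but for additive costs it never forces them all to overpay by more than an absolute constant factor. For two agents with strictly positive costs, the exact factors are $\sqrt2$ against integral allocations and $2$ against fractional ones. We have not determined the optimal constants for an arbitrary number of agents, where our upper bound is far above these two lower bounds. In particular, we do not know whether a weighted PROPX and $2$-fPO allocation always exists.

\section*{Generative AI disclosure}

The results and the text were produced by an AI system. The proofs have not been independently verified.

\end{document}
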